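\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Pointwise Error Analysis of Linear and\\ Order Statistics Combiners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pooling the outputs of several classifiers often lowers the error rate, and a
theorem of Tumer and Ghosh says by how much. To first order, the error in
excess of the Bayes rate is proportional to the second moment of the offset of
the decision boundary. Averaging $N$ unbiased classifiers with error
correlation $\delta$ multiplies this ``added'' error by $(1+\delta(N-1))/N$,
and an order statistic multiplies it by its variance ratio $\alpha$.
This article gives a simpler proof, in which no boundary equation is solved.
We first show, by exchanging an integral and an expectation, that the added
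error is a constant times a mean square error at one fixed input.
The expressions for independent, correlated, biased and order statistics
combiners are then read off from this identity. The proof allows the outputs
to cross any number of times, and it also justifies the first order
approximation for inputs of any dimension.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The outputs of many trained classifiers are estimates of the
{\em a posteriori} class probabilities~\cite{rili91}. Errors in these
estimates lead to wrong decisions near the class boundaries, and so to an
{\em added} error $E_{add}$ on top of the Bayes rate. Combining several
classifiers makes the estimates less variable. In regression the resulting gain
is easy to compute, since the loss is quadratic~\cite{peco93}. In
classification one must first connect the variance of the outputs to the
probability of a mistake.

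Tumer and Ghosh made this connection in~\cite{tugh99}, building
on~\cite{tugh96,tugh96b}. Their main theorem states that, to first order,
\[
E_{add}=\frac{s}{2}\,(\sigma_b^2+\beta^2),
\]
where $\beta$ and $\sigma_b^2$ are the mean and variance of the boundary offset
$b$, and $s$ is the difference between the slopes of the two competing
posteriors. For the average and for an order statistic of $N$ unbiased
classifiers, it gives:
\[
E_{add}^{ave}=\frac{1+\delta(N-1)}{N}\,E_{add},
\qquad
E_{add}^{os}=\alpha\,E_{add}.
\]
The analysis has been carried over to trimmed means~\cite{tugh99b} and weighted
averages~\cite{furo05}, placed in a wider framework~\cite{bifr07}, and related
to other notions of bias and variance~\cite{zowi21}. A textbook account appears
in~\cite{kunc04}.

The derivations of the theorem known to us all pass through the boundary. They
solve for the point where two outputs cross, find the moments of that point,
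and integrate an area against its density. The equation for the crossing is
implicit, since it contains the errors {\em at the crossing}, and these are
treated without proof as though they were errors at a fixed input. The crossing
is then analyzed again for each combiner.

Here we work at a fixed input from the start. The tools for doing so are
classical. The pointwise expression for the excess error is
standard~\cite{degl96}; Friedman used it to study bias and
variance~\cite{frie97}, and Kuncheva compared combiners at a single
input~\cite{kunc02}. Closest to our argument is Samworth's expansion for
weighted nearest neighbor rules, where pointwise errors are integrated across
the Bayes boundary to give a variance and a squared bias~\cite{samw12}. The
integral we use is the representation of squared error as a mixture of
threshold losses~\cite{sche89,ehgj16}. Reading the distribution of a root from
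the sign of a function is a familiar device in robust estimation~\cite{hube64}.
Our contribution is to apply these ideas so as to obtain a proof that:
\begin{itemize}
\item replaces the boundary analysis by a one-line identity;
\item treats every combiner as an instance of that identity; and
\item needs neither a unique crossing nor a density for its location.
\end{itemize}
None of the results cited above is assumed.

Section~\ref{sec:sing} states the model and proves the identity.
Sections~\ref{sec:lin} and~\ref{sec:order} apply it to linear and order
statistics combiners, which completes the proof. Section~\ref{sec:acc} goes
beyond the original theorem by showing that the terms it neglects are of
smaller order. Section~\ref{sec:disc} compares the two proofs, and shows that
two side formulas of~\cite{tugh99} hold only under restrictions.

\section{Pointwise Analysis and Error Regions}
\label{sec:sing}
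Consider a one-dimensional input and two locally dominant classes $i$ and $j$,
with the Bayes boundary placed at the origin. The output for class $k$ is
$f_k(x)=p_k(x)+\epsilon_k(x)$, where $p_k$ is the posterior and $\epsilon_k$ is
a random error. Let:
\[
g(x)=p_j(x)-p_i(x),\qquad Z(x)=\epsilon_i(x)-\epsilon_j(x).
\]
We use the model of~\cite{tugh99}, which has three parts:
\begin{itemize}
\item[(A1)] The posteriors are replaced by their tangents, so that $g(x)=sx$
with $s=p_j'(0)-p_i'(0)>0$. This is the first order approximation.
\item[(A2)] The errors at $x$ have finite variances, and their joint
distribution is the same for every $x$.\footnote{Errors at different inputs may
depend on each other in any way, provided they are jointly measurable in the
input and the random outcome.}
\item[(A3)] At each $x$, the errors for class $i$ are independent of those for
class $j$.
\end{itemize}
When there are several classifiers, (A2) and (A3) refer to all of their errors
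together. We omit the argument $x$ when only the distribution matters.

The classifier chooses class $i$ when $g(x)<Z(x)$, and the Bayes rule does so
when $g(x)<0$. They disagree exactly when $g(x)$ lies between $0$ and $Z(x)$,
and a disagreement costs $|g(x)|$. The added error, that is, the expected area
between the posteriors over the wrongly assigned inputs, is therefore:
\[
E_{add}=\Ex\int \ell\bigl(g(x),Z(x)\bigr)\,dx,
\qquad
\ell(t,u)=\begin{cases}|t|&\text{if }0\le t<u\text{ or }u\le t<0,\\
0&\text{otherwise.}\end{cases}
\]
Since $\ell\ge0$, we may move the expectation inside, replace $Z(x)$ by
$Z=Z(0)$ using (A2), and move it out again:
\begin{equation}
E_{add}=\int \Ex\,\ell(sx,Z)\,dx=\Ex\int_0^{Z/s}sx\,dx=\frac{\Ex Z^2}{2s}.
\label{eq:key}
\end{equation}
By (A3), this is:
\begin{equation}
E_{add}=\frac{\Var\epsilon_i+\Var\epsilon_j+(\Ex\epsilon_i-\Ex\epsilon_j)^2}{2s}.
\label{eq:mse}
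\end{equation}

To recover the statement about boundaries, write
$\epsilon_k=\beta_k+\eta_k$, where the bias $\beta_k$ is constant and the noise
$\eta_k$ has mean zero and variance $\sigma^2>0$. Then $Z/s$ has mean
$\beta=(\beta_i-\beta_j)/s$ and variance $\sigma_b^2=2\sigma^2/s^2$. Suppose,
as in~\cite{tugh99}, that the classifier has a single boundary $b$, choosing
$i$ exactly when $x<b$. For each $x$, the events $b>x$ and $Z(x)/s>x$ are the
same, so $b$ is distributed as $Z/s$. Equation~\ref{eq:key} thus
reads:\footnote{The hypotheses of~\cite{tugh99} can also be read as bearing
directly on the errors $\epsilon_k(b)$ at the crossing, where $Z(b)=sb$. That
reading is covered too: freezing the errors at these values changes no
decision, and makes their distribution independent of $x$.}
\begin{equation}
E_{add}=\frac{s}{2}\,\Ex b^2=\frac{s}{2}\,(\sigma_b^2+\beta^2).
\label{eq:sing}
\end{equation}
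The two outer expressions are equal whether or not there is a single boundary,
and we will not need one for any combiner.

Finally, let $N$ classifiers be combined class by class through a rule $\phi$,
either the average or an order statistic. Such a rule commutes with the
addition of a constant:
\[
\phi(f_k^1,\ldots,f_k^N)=p_k+\phi(\epsilon_k^1,\ldots,\epsilon_k^N).
\]
The combiner is thus itself a classifier, whose errors
$\phi(\epsilon_k^1,\ldots,\epsilon_k^N)$ inherit (A2) and (A3). It remains only
to insert their means and variances in Equation~\ref{eq:mse}.

\section{Linear Combining}
\label{sec:lin}
\subsection{Averaging Unbiased Classifiers}
\label{sec:unlin}
Let each noise $\eta_k^m$ have variance $\sigma^2$. Let $\delta_k$ be the mean
correlation of $\eta_k^m$ and $\eta_k^l$ over the pairs $m\ne l$, and put
$\delta=(\delta_i+\delta_j)/2$. The variance of an average is the mean entry of
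the covariance matrix, which for class $k$ is $\sigma^2(1+\delta_k(N-1))/N$.
With zero biases, Equation~\ref{eq:mse} gives:
\begin{equation}
E_{add}^{ave}=\kappa\,E_{add},\qquad \kappa=\frac{1+\delta(N-1)}{N}.
\label{eq:ave}
\end{equation}
In particular, uncorrelated errors give $E_{add}^{ave}=E_{add}/N$.

If a problem has several Bayes boundaries, their added errors are summed. As
$\kappa$ is affine in $\delta$, Equation~\ref{eq:ave} holds for the totals,
with $\delta$ averaged over the boundaries in proportion to their
contributions to $E_{add}$.

\subsection{Averaging Biased Classifiers}
Biases leave the variances alone and give the averaged error the mean
$\bar\beta_k=\frac1N\sum_m\beta_k^m$. With
$\bar\beta=(\bar\beta_i-\bar\beta_j)/s$, Equation~\ref{eq:mse} becomes:
\begin{equation}
E_{add}^{ave}=\frac{s}{2}\,(\kappa\,\sigma_b^2+\bar\beta^2).
\label{eq:avebi}
\end{equation}
If averaging reduces the bias of a given classifier by a factor $z\ge1$, so
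that $\bar\beta=\beta/z$, a termwise comparison with Equation~\ref{eq:sing}
yields:
\begin{equation}
E_{add}^{ave}\le\max(\kappa,z^{-2})\,E_{add}.
\label{eq:bound}
\end{equation}
The weaker of the two reductions is therefore always attained. This contains
the bounds of~\cite{tugh99} for both independent and correlated
classifiers.\footnote{For $\delta=0$ and $z\le\sqrt N$ the factor is $z^{-2}$,
as in Section~3.2 there. Section~5.3 there has the factor $1/\tau$ with
$\tau^2=\min(z^2,\kappa)$, which is at least ours because $\kappa\le1\le z$.}

\section{Order Statistics}
\label{sec:order}
\subsection{Order Statistics of Unbiased Classifiers}
Now let $\phi$ be the minimum, the maximum, the median or any other order
statistic,\footnote{For even $N$ the median is the mean of the two central
values. The argument is unchanged, with $\alpha$ computed for that mean.}
and let the noises $\eta_k^m$ be i.i.d. The reduction factor of $\phi$ is, by
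definition, $\alpha=\Var\phi(\eta_k^1,\ldots,\eta_k^N)/\sigma^2$. The combined
errors of the two classes have the same distribution, so their means cancel in
Equation~\ref{eq:mse}, leaving:
\begin{equation}
E_{add}^{os}=\alpha\,E_{add}.
\label{eq:os}
\end{equation}

\subsection{Order Statistics of Biased Classifiers}
\label{sec:osbi}
In the biased case, \cite{tugh99} regards the errors for class $k$ as a random
sample with mean $\bar\beta_k$ and variance
$\omega_k^2=\sigma^2+\sigma_{\beta_k}^2$, to which the same $\alpha$ applies.
We make this precise as $\epsilon_k^m=\bar\beta_k+\omega_k\xi_k^m$, where the
$\xi_k^m$ are i.i.d.\ copies of $\eta_k/\sigma$. This covers a bias shared by
all the classifiers, and also independent Gaussian biases with Gaussian noise.

The combined error is $\bar\beta_k+\omega_k\phi(\xi_k^1,\ldots,\xi_k^N)$. It
has variance $\alpha\omega_k^2$ and mean $\bar\beta_k+\mu_k$, where
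$\mu_k=\omega_k\Ex\phi(\xi_k^1,\ldots,\xi_k^N)$. With
$\sigma_\beta^2=(\sigma_{\beta_i}^2+\sigma_{\beta_j}^2)/s^2$,
Equation~\ref{eq:mse} gives:
\begin{equation}
E_{add}^{os}=\frac{s}{2}\left(\alpha\,(\sigma_b^2+\sigma_\beta^2)
+\Bigl(\bar\beta+\frac{\mu_i-\mu_j}{s}\Bigr)^2\right).
\label{eq:osbi}
\end{equation}
The shift $\mu_k$ is taken in~\cite{tugh99} to be the same for both classes.
The last term is then $\bar\beta^2$, and Equation~\ref{eq:osbi} is the formula
found there. This completes the proof of the theorem.

\section{Accuracy of the First Order Approximation}
\label{sec:acc}
\subsection{General Posteriors and Inputs}
The exchange behind Equation~\ref{eq:key} does not depend on (A1). Let us drop
that assumption, and replace $dx$ by a finite measure $\nu$, such as the input
distribution, on a region $R$ of any dimension. Put
$G(t)=\nu\{x\in R: g(x)<t\}$. The same exchange gives the exact formula:
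\begin{equation}
E_{add}=\Ex A(Z),\qquad
A(u)=\int_R\ell(g(x),u)\,d\nu(x)=\int_0^u\bigl(G(u)-G(t)\bigr)\,dt.
\label{eq:exact}
\end{equation}
For the last equality, write $\ell(g,u)$ as the length of
$\{t\ge0:t\le g<u\}$ if $u>0$, or of $\{t\le0:u\le g<t\}$ if $u<0$, and
integrate over $x$ first.

Assume that $c=G'(0)$ exists. Then $A(u)=cu^2/2+o(u^2)$ as $u\to0$. Since also
$0\le A(u)\le|u|\,\nu(R)$, the ratio $A(u)/u^2$ is bounded. If all errors are
multiplied by $\lambda\downarrow0$, dominated convergence gives:
\begin{equation}
E_{add}=\frac{c}{2}\,\Ex(\lambda Z)^2+o(\lambda^2).
\label{eq:asym}
\end{equation}
The combined errors are multiplied by $\lambda$ too, so this expansion applies
to each combiner. When $c>0$, the factors $\kappa$ and $\alpha$ of
Equations~\ref{eq:ave} and~\ref{eq:os} are thus the limits of the true ratios
of added errors.

In the setting of~\cite{tugh99}, $\nu$ is length on a compact interval around
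the origin, on which $g$ is continuous and strictly increasing, with $g'(0)=s$.
Then $G(t)-G(0)=g^{-1}(t)$ near zero and $c=1/s$, in agreement with
Equation~\ref{eq:key}. If there is a single boundary $b$ inside the interval,
the events $b>x$ and $\lambda Z(x)>g(x)$ coincide, so $b$ is distributed as
$g^{-1}(\lambda Z)$. As $g^{-1}(t)/t$ is bounded and tends to $1/s$ at zero,
the first two moments of $b/\lambda$ tend to those of $Z/s$. This justifies
Equation~\ref{eq:sing} as well.

\subsection{More Than Two Classes}
Suppose that on $R$ each of finitely many other classes has a posterior at
least $r>0$ below $\max(p_i,p_j)$, and that (A2) holds for all classes. One of
these classes can be chosen at $x$ only if $\lambda|\epsilon_k(x)|\ge r/2$ for
some $k$. For each $k$, the probability of this is at most:
\[
\frac{4\lambda^2}{r^2}\,
\Ex\bigl[\epsilon_k^2\,\mathbf{1}\{\lambda|\epsilon_k|\ge r/2\}\bigr]
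=o(\lambda^2).
\]
A wrong decision costs at most $1$ and $\nu(R)$ is finite, so
Equation~\ref{eq:asym} is unaffected.

\section{Discussion}
\label{sec:disc}
Equation~\ref{eq:key} explains why combining behaves in this model as it does
in regression: the added error {\em is} a mean square error, up to a constant
that does not depend on the classifier. The original derivation is also
elementary, and it shares with ours the area of a triangle and the variance of
an average. The steps that have been removed are the implicit equation for the
boundary, the boundary density, the passage from a fixed input to a random
crossing, and the repetition of these steps for each combiner.

That passage is not a formality. Take $Z(x)=a\cos(wx+\Theta)$, with $a>0$ and a
uniformly random phase $\Theta$. Equation~\ref{eq:key} gives
$E_{add}=a^2/(4s)$ for every frequency $w$. As $w$ grows, however, the leftmost
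crossing tends to $-a/s$, and treating it as the boundary would give twice the
correct value. A proof through the boundary has to exclude such behavior for
every combiner, whereas the pointwise proof need not consider it.

Two side formulas of~\cite{tugh99} are false without restrictions, which
accounts for the form they take above. First, Section~5.2 there introduces the
overall correlation $\sum_kP_k\delta_k$, weighted by the class priors $P_k$.
This agrees with our $\delta$ when the $\delta_k$ are equal, but not in
general. With two classes, $\delta_i=1$ and $\delta_j=0$, Equation~\ref{eq:ave}
requires $\delta=1/2$ whatever the priors may be, while the weighted sum is
$P_i$. The correct weights are those of Section~\ref{sec:unlin}.

Second, the formula for biased order statistics needs a sampling model such as
that of Section~\ref{sec:osbi}, and fails for arbitrary fixed biases. Let three
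classifiers have biases $-a$, $0$ and $a$ in both classes, with bounded i.i.d.\
noise. For large $a$ the maximum always selects the third classifier, so its
added error is $\sigma^2/s$. Inserting the sample variance
$\sigma_{\beta_k}^2=a^2$ in the formula would give $\alpha(\sigma^2+a^2)/s$,
which grows without bound. Equation~\ref{eq:mse} remains valid in both
examples.

\end{document}
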